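# The Limits of Estimating Density Information using Nearest Neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

The best possible accuracy is determined for estimators of the Density Information Matrix (DIM) which average an arbitrary function of each observation and its $k$ nearest neighbours. For $n$ observations from a smooth positive density in $p$ dimensions, the root mean square error is at least of order $\min\{1,\ n^{-1/2}+(n/k)^{2/p}(nk)^{-1/2}\}$, already on a fixed two parameter family. We construct an estimator which attains this rate on the torus for every $k$ above a constant. The restriction $p>4$ in a recent consistency theorem of Hofmeyr is therefore the exact threshold for all such estimators with bounded $k$, and root-$n$ accuracy requires of order $n^{4/(p+4)}$ neighbours. For $k\ge\log n$ the lower bound also holds in probability, without moment assumptions. We also obtain the exact rate for every polynomial moment of the score. In particular, the mean of a smooth non-affine function of the score can be estimated with boundedly many neighbours if and only if the function is a polynomial of degree less than $p/2$.

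## 1 Introduction

Many methods of dimension reduction summarise a distribution in a matrix and project the data onto its leading eigenvectors. If $X$ has density $f$ and score $s=\nabla\log f$, a natural summary of non-Gaussian structure is the Density Information Matrix (DIM), $I(f)=E[s(X)s(X)']$ (Hui and Lindsay, 2010; Lindsay and Yao, 2012). Hofmeyr (2026) estimates it from pairs of nearest neighbours, uses about $2\log n$ neighbours in practice, and gives a consistency theorem which requires $p>4$. It is unusual for a non-parametric method to need the dimension to be *large*, and one might expect a better use of the same neighbours to remove this condition.

In this paper we find how much any such improvement can achieve. Let $X_1,\dots,X_n$ be i.i.d., and let $X_i^{(l)}$ be the $l$-th nearest neighbour of $X_i$. We call

$$T=\frac1n\sum_{i=1}^n\Phi\big(X_i,X_i^{(1)},\dots,X_i^{(k)}\big)\tag{1}$$

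a *$k$-neighbour statistic*. Here $\Phi$ is any real measurable function, and it may depend on $n$, $k$ and the model. Each entry of Hofmeyr's estimator has this form, also after averaging over several values of $k$. Our targets are

$$\Psi(f)=E\big[\psi(s(X))\big],$$

so that the entries of the DIM correspond to quadratic $\psi$. Put

$$h=(k/n)^{1/p},\qquad \sigma=\frac1{h\sqrt k},\qquad \rho_j=\sqrt{k/n}\;\sigma^j .$$

Thus $h$ is the radius of a typical neighbourhood, and $\sigma$ is the error with which one neighbourhood determines the score. We show that for a polynomial $\psi$ of degree $m\ge2$ the optimal error of (1) has order

$$\mathcal R_{n,k}=\min\big\{1,\ n^{-1/2}+\rho_2+\rho_m\big\}.\tag{2}$$

For the DIM we have $\rho_2=(n/k)^{2/p}(nk)^{-1/2}$, and the following conditions are necessary and sufficient.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|---|
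| Mean square consistency | $k\gg n^{3/5}$ | $k\gg n^{1/3}$ | $k\gg n^{1/7}$ | $k\to\infty$ | a large fixed $k$ suffices |
| Root-$n$ rate | $k\gtrsim n^{4/5}$ | $k\gtrsim n^{2/3}$ | $k\gtrsim n^{4/7}$ | $k\gtrsim n^{1/2}$ | $k\gtrsim n^{4/(p+4)}$ |

The intuition is as follows. Add to a density a wave of frequency $\omega$ and random phase. The DIM changes quadratically in $\omega$, but a small neighbourhood sees little more than the local phase, whose distribution does not involve $\omega$. For fixed $k$, the quadratic response of a standardised local term is only of order $h^2$. Summing $h^{-p}$ terms gives a signal of order $h^{2-p}$ against noise of order $h^{-p/2}$, and the signal dominates only when $p>4$.

This comparison comes from statistical physics, where it identifies four as the critical dimension for continuous symmetry in a random field (Imry and Ma, 1975; Aizenman and Wehr, 1990). The use of slowly varying phases goes back to Mermin and Wagner (1966). The difficulty in our setting is that the neighbourhoods are random, and the individual terms of (1) may be arbitrarily large and cancel one another.

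Without the restriction (1), integral functionals of a sufficiently smooth density and its derivatives can be estimated at rate $n^{-1/2}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1997), so minimax theory does not detect this obstruction. For $p=1$ the order $\rho_2$ is familiar as the standard deviation of particular kernel estimators of $\int (f')^2$ (Hall and Marron, 1987). The closest results we know of for a whole class of local statistics concern the power of tests based on spacings (Sethuraman and Rao, 1970; Hall, 1986). Entropy, which involves no derivatives, behaves quite differently: under regularity conditions it is estimated efficiently with polylogarithmically many neighbours (Berrett, Samworth and Yuan, 2019). We are not aware of an earlier lower bound for the class (1) which exceeds the unrestricted one.

Section 2 constructs the hard family of densities and Section 3 proves the lower bound. Section 4 gives a matching estimator and characterises the estimable functionals. Section 5 discusses the scope of the results, and two deferred proofs follow it.

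## 2 The Density Information Matrix Along a Family of Waves

The sample space is $\mathbb R^p$ or the torus $\mathbb R^p/\mathbb Z^p$, with its usual distance. We write $B_r(x)$ for a closed ball, $B_r=B_r(0)$, and $v_0$ for the volume of the Euclidean unit ball. Ties between distances have probability zero and are ignored. Positive constants $c,C$ never depend on $n$, $k$ or $T$.

Let $\psi$ be infinitely differentiable, let $m\ge2$, and let $f_0$ be a density satisfying the following conditions at some point, which we take to be the origin.

- **C1:** $f_0$ is positive and continuously differentiable near $0$, and $\Psi(f_0)$ is defined and finite.
- **C2:** $\partial_v^m\psi(\nabla\log f_0(0))\ne0$ for some unit vector $v$.

Choose $\delta<1/20$ so small that on $B_{3\delta}$ the density $f_0$ is positive and continuously differentiable and $\partial_v^m\psi(\nabla\log f_0)\neq0$. We also require $\int_{B_{2\delta}}f_0\le\eta$, where $\eta\in(0,1/100)$ depends only on $p$ and is fixed in Section 3.3.

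Let $\chi_0\ge0$ be smooth, not identically zero, and compactly supported in $\{\|x\|<\delta,\ v'x>0\}$. For a small $\tau>0$ put

$$\chi(x)=\tau\big(\chi_0(x)-\chi_0(-x)\big),\qquad u(x)=|v'x|,\qquad G(\theta)=\sin\theta+\tfrac12\sin2\theta,$$

$$f_{\omega,\theta}(x)=f_0(x)+\chi(x)\,G\big(\theta+\omega u(x)\big),\qquad \omega\in[0,1],\ \theta\in[0,2\pi].\tag{3}$$

The perturbation is smooth and odd, and each of its derivatives is $O(\tau)$. For small $\tau$ the $f_{\omega,\theta}$ are therefore densities, uniformly bounded above and away from zero on $B_{3\delta}$. Also $f_{0,0}=f_0$. Write $\langle\cdot\rangle$ for the average over $\theta$, and let $\bar\Psi(\omega)=\langle\Psi(f_{\omega,\theta})\rangle$.

**Lemma 1.** *If $\tau$ is small enough, there is $c>0$ such that for $1\le j\le m$ and every $M\in C^j[0,1]$,*

$$\int_0^1\big(|M-\bar\Psi|+|M^{(j)}|\big)\,d\omega\ge c .$$

*Proof.* We have $\chi\nabla u=|\chi|v$. For each $x$, substitute $\theta-\omega u(x)$ for $\theta$ in the average defining $\bar\Psi$. Differentiating then gives

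$$\bar\Psi^{(m)}(\omega)=\left\langle\int_{B_\delta}\frac{(|\chi|G'(\theta))^m}{f_{0,\theta}^{m-1}}\;\partial_v^m\psi\Big(\frac{\nabla f_{0,\theta}+\omega|\chi|G'(\theta)v}{f_{0,\theta}}\Big)dx\right\rangle .$$

After division by $\tau^m$, this converges as $\tau\to0$ to

$$\langle (G')^m\rangle\int_{B_\delta} f_0^{1-m}\,|\chi/\tau|^m\,\partial_v^m\psi(\nabla\log f_0)\,dx.$$

The integral is non-zero by the choice of $\delta$. The first factor is positive, because $G'=\cos\theta+\cos2\theta$ and zero is a sum of $m$ elements of $\{\pm1,\pm2\}$.

Hence, for small $\tau$, none of $\bar\Psi',\dots,\bar\Psi^{(m)}$ vanishes identically. Choose $q\in C_c^\infty(0,1)$ with $\int q\bar\Psi^{(j)}=1$. Integration by parts gives $1=\int qM^{(j)}+(-1)^j\int q^{(j)}(\bar\Psi-M)$, and the result follows. ∎

We fix such a $\tau$ from now on.

## 3 Nearest Neighbour Statistics as Estimators of the DIM

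Our main result is the following, in which $e(T,f)=\big(E_f[(T-\Psi(f))^2]\big)^{1/2}$.

**Theorem 1.** *Assume C1 and C2, and let $f_{\omega,\theta}$ be the family (3). There are $c>0$ and $n_0$ such that every $k$-neighbour statistic $T$ satisfies the following.*

*(a) For all $1\le k<n$,*
$$\int_0^1\big\langle e(T,f_{\omega,\theta})\big\rangle\,d\omega\ \ge\ c\,\mathcal R_{n,k}.$$

*(b) For $n\ge n_0$ and $\log n\le k<n$,*
$$\sup_{\omega,\theta}P_{\omega,\theta}\big(|T-\Psi(f_{\omega,\theta})|>c\,\mathcal R_{n,k}\big)\ \ge\ \eta,$$
*where $\eta>0$ depends only on $p$.*

**Assumptions for the Lower Bound.** Condition C2 is automatic for a polynomial of degree $m$. The theorem therefore applies, with $m=2$, to every entry of the DIM and to its trace. Condition C1 allows $f_0$ to be Gaussian or to have bounded support. The family does not depend on $n$ or $k$ and may be known to the statistician, so the bound is not caused by roughness, tails or boundaries. Part (b) also covers $k<\log n$, with $\lceil\log n\rceil$ in place of $k$ in the rate, since the classes (1) increase with $k$.

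We prove the theorem in three stages.

### 3.1 Averaging Over the Phase

For a bounded even function $t$ on $B_\delta$, let $f_t=f_0+\chi\,G(t)$. The family (3) corresponds to $t=\theta+\omega u$. For a smooth functional $J(t)$, write $D_gJ$ for its derivative in the direction $g$. Fix $2\le j\le m$ and define

$$P(y)=\big(y_1+\dots+y_{j-1}-(j-1)y_j\big)^j=\sum_{|\alpha|=j}P_\alpha y^\alpha,\qquad \mathcal P_u=\sum_{|\alpha|=j}P_\alpha\,D_{u^{\alpha_1}}\cdots D_{u^{\alpha_j}} .$$

Adding a constant to all arguments leaves $P$ unchanged. Since $D_g$ is linear in $g$, it follows that

$$\mathcal P_{u-a}=\mathcal P_u\quad\text{for every constant }a.\tag{4}$$

The coefficient of $y_1\cdots y_j$ is $\kappa=-(j-1)\,j!\neq0$. Every other monomial omits a variable, so its term in $\mathcal P_u$ contains the factor $D_1$. Along the family, $D_1=\partial_\theta$ and $D_u=\partial_\omega$. If $J$ and its derivatives are periodic in $\theta$, the other terms therefore average to zero, and

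$$\kappa\,\frac{d^j}{d\omega^j}\big\langle J(\theta+\omega u)\big\rangle=\big\langle(\mathcal P_uJ)(\theta+\omega u)\big\rangle.\tag{5}$$

We will also use a geometric fact. Let $\mathcal G_r$ be a grid of cubes of diameter $r/2$.

**(G)** *A ball of radius at least $r/2$ which contains $x$ also contains a cube of $\mathcal G_r$ lying in $B_r(x)$.*

Indeed, it contains a ball of radius $r/2$ which contains $x$, and we may take the cube containing the centre of that ball.

### 3.2 The Bound in Mean Square

The next lemma is a spatial relative of the variance drop lemma of Madiman and Barron (2007). It is proved at the end of the paper.

**Lemma 2.** *Suppose that each $Y_Q$, for $Q$ in a finite set, depends only on the sample points in a fixed set $U_Q$, and that no point belongs to more than $D$ of these sets. Then $\mathrm{Var}(\sum_QY_Q)\le4D\sum_Q\mathrm{Var}(Y_Q)$.*

The densities $f_t$ have uniformly bounded ratios. We may therefore assume that $T$ has finite variance under all of them, and differentiate $J(t)=E_{f_t}T$ under the integral. We will show that at each $f=f_{\omega,\theta}$,

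$$|\mathcal P_uJ|\le C\rho_j^{-1}\,\mathrm{sd}_f(T).\tag{6}$$

Let $L=\prod_i\big(f_0(x_i)+\chi(x_i)G(t_i)\big)$, and let $\partial_i$ differentiate in $t_i$. Then

$$\mathcal P_uJ=\int T\sum_{i_1,\dots,i_j=1}^nP\big(u(x_{i_1}),\dots,u(x_{i_j})\big)\,\partial_{i_1}\cdots\partial_{i_j}L\;dx_1\cdots dx_n,$$

evaluated at $t_i=\theta+\omega u(x_i)$. Group the terms according to which indices coincide. A pattern with $d$ distinct indices, of multiplicities $j_1,\dots,j_d$, contributes

$$\Lambda(w)=\frac{n!}{(n-d)!}\int w(x_1,\dots,x_d)\,E\big[T(x_1,\dots,x_d,\xi)\big]\,dx .$$

Here $\xi$ consists of the other $n-d$ observations, and $w$ is the product of the corresponding value of $P$ with $\prod_l\chi(x_l)G^{(j_l)}(\theta+\omega u(x_l))$.

Put $d_\pm(x,y)=\min(\|x-y\|,\|x+y\|)$ and $\Delta=\max_ld_\pm(x_1,x_l)$. The function $w$ is supported in $B_\delta^d$ and is odd in each argument. Since $|u(x)-u(y)|\le d_\pm(x,y)$, it also satisfies $|w|\le C\Delta^j$. For a large constant $A$, split $w$ into

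$$w_0=w\mathbf 1\{\Delta\le Ah\}\quad\text{and}\quad w_r=w\mathbf 1\{r<\Delta\le2r\},\qquad r=Ah,\,2Ah,\,4Ah,\dots,\quad r<2\delta .$$

Each piece is still odd in each argument. A bar will denote division by $\prod_lf(x_l)$.

**Nearby points.** We have $\Lambda(w_0)=E[TW_0]$, where $W_0$ is the sum of $\bar w_0$ over ordered $d$-tuples of distinct observations. By oddness, $\bar w_0$ has mean zero in each argument separately. Hence $EW_0=0$ and

$$EW_0^2\le d!\,n^dE\bar w_0^2\le Cn^dh^{2j}h^{p(d-1)}=Cnk^{d-1}h^{2j}\le C\rho_j^{-2}.$$

**Distant points.** Call $x_1$ *exposed* in $\xi$ if some cube of $\mathcal G_r$ contained in $B_r(x_1)\cup B_r(-x_1)$ holds at most $k+1$ points of $\xi$. We claim that if $\Delta>r$ and $x_1$ is not exposed, then

$$\sum_{\varepsilon\in\{\pm1\}^d}\varepsilon_1\cdots\varepsilon_d\;T(\varepsilon_1x_1,\dots,\varepsilon_dx_d,\xi)=0.\tag{7}$$

To see this, choose $l$ with $d_\pm(x_1,x_l)>r$. Consider a possible centre $z\in\xi\cup\{\pm x_1,\dots,\pm x_d\}$ of a summand in (1), counting the summand as zero when $z$ is absent from the sample. Let $B$ be the smallest ball centred at $z$ which holds $k$ points of $\xi\setminus\{z\}$. The summand depends only on the sample points in $B$, and $B$ holds at most $k+1$ points of $\xi$.

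If $B$ contains $x_1$ or $-x_1$, then (G) shows that its radius is below $r/2$, so it contains neither $x_l$ nor $-x_l$. Each summand is therefore independent of $\varepsilon_1$ or of $\varepsilon_l$, which proves (7).

Exposure is unaffected by changes of sign. By (7) and oddness, we may thus insert its indicator in the expectation defining $\Lambda(w_r)$. This gives $\Lambda(w_r)=E[TW_r]$, where $W_r$ sums $\bar w_r$ over those tuples whose first member is exposed in the remaining $n-d$ observations. Oddness again gives $EW_r=0$.

Write $W_r=\sum_QY_Q$ according to the cube $Q\in\mathcal G_r$ containing the first member. There are at most $Cr^{-p}$ terms. Each depends only on the observations in $U_Q=\{y\in B_{3\delta}:d_\pm(y,Q)\le2r\}$, and these sets have bounded overlap. If $N_Q$ counts those observations, then $|Y_Q|\le Cr^jN_Q^d$. Moreover, $Y_Q=0$ unless some cube inside $U_Q$ holds at most $k+1+j$ observations.

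Let $\lambda=nr^p\ge A^pk$. Each of these boundedly many cubes has expected count at least $c\lambda$, which exceeds $2(k+1+j)$ if $A$ is large. Chernoff's inequality gives $P(Y_Q\ne0)\le Ce^{-c\lambda}$, while $EN_Q^{4d}\le C\lambda^{4d}$. By the Cauchy–Schwarz inequality and Lemma 2,

$$\mathrm{Var}(W_r)\le Cr^{2j-p}\lambda^{2d}e^{-c\lambda}\le Cnh^{2j}\lambda^{2d+2j/p}e^{-c\lambda}.$$

Summing over the dyadic values of $r$ gives $\sum_r\mathrm{sd}(W_r)\le C\sqrt n\,h^j\le C\rho_j^{-1}$. Since $W_0$ and all the $W_r$ are centred, (6) follows from the Cauchy–Schwarz inequality.

**Conclusion of (a).** Let $M(\omega)=\langle E_{\omega,\theta}T\rangle$, and let $\bar e$ be the left side of (a). Then $\int|M-\bar\Psi|\le\bar e$. By (5) and (6), $\int|M^{(j)}|\le C\bar e/\rho_j$. Lemma 1 now gives $\bar e\ge c\min(1,\rho_j)$ for $2\le j\le m$. The Cramér–Rao inequality gives $\int|M'|\le C\sqrt n\,\bar e$, so the case $j=1$ of Lemma 1 gives $\bar e\ge cn^{-1/2}$. ∎

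### 3.3 The Bound in Probability

A statistic may be accurate with high probability and still have a large variance. Truncating it would destroy the form (1), so we apply (5) to the logarithm of a characteristic function instead. Suppose that

$$P_{\omega,\theta}\big(|T-\Psi(f_{\omega,\theta})|>\gamma\big)\le\eta\quad\text{for all }\omega,\theta.\tag{8}$$

We must show that $\gamma\ge c\mathcal R_{n,k}$.

Since $\bar\Psi$ is not constant, $\partial_\omega\Psi(f_{\omega,\theta})\ne0$ at some interior point. Changing $\omega$ there by a small multiple of $n^{-1/2}$ changes the law of the sample by at most $1/2$ in total variation. Hence $\gamma\ge cn^{-1/2}$. This settles the case $k>n^{4/(p+4)}$, in which $\rho_m\le\rho_2\le n^{-1/2}$.

We may therefore assume $h\le n^{-1/(p+4)}$. It remains to prove $\gamma\ge c\min(1,\rho_j)$ for $2\le j\le m$.

**Reduction to independent blocks.** Draw a sample $\mathcal X^0$ from $f_0$. Give each of its points $y\in B_\delta$ an independent mark $\varepsilon=\pm1$ with probabilities

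$$\pi_t(\varepsilon\mid y)=\frac{f_0(\varepsilon y)+\varepsilon\chi(y)G(t(y))}{f_0(y)+f_0(-y)},\qquad t=\theta+\omega u,$$

and give all other points the mark $1$. The points $\varepsilon y$ form a sample $\mathcal X$ from $f_{\omega,\theta}$.

Let $T^\circ$ be (1) with every summand deleted whose centre has fewer than $k$ other points within distance $Ah$. Take $A$ and then $n$ large, so that in particular $2Ah\le\delta$. Because $k\ge\log n$, with probability at least $1-\eta$ every cube of $\mathcal G_{2Ah}$ inside $B_{2\delta}$ holds at least $k+2$ points of each sample.

On this event, (G) shows that the $k$-neighbour balls of the deleted summands miss $B_\delta$. Those summands are then the same in both samples, and

$$T(\mathcal X)-T(\mathcal X^0)=H:=T^\circ(\mathcal X)-T^\circ(\mathcal X^0).$$

In $H$, summands centred further than $Ah$ from $B_\delta$ cancel. Thus $H$ can be computed from the marked points in $B_{2\delta}$, and it is defined for any finite number of such points.

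Replace their binomial number by a Poisson number with the same mean. This costs at most $\eta$ in total variation, since $d_{TV}(\mathrm{Bin}(n,q),\mathrm{Poi}(nq))\le q$ (Barbour and Hall, 1984). We work in this Poisson model from now on. With $F=\eta H/\gamma$ and $\mu=\eta\big(\Psi(f_{\omega,\theta})-\Psi(f_0)\big)/\gamma$, two applications of (8) give

$$P\big(|F-\mu|>2\eta\big)\le4\eta.\tag{9}$$

Take a grid of side $2Ah$ with a vertex at the origin. A *block* is the union of a cube meeting $B_{2\delta}$ with its reflection through $0$. Two blocks are adjacent if they touch. This gives a graph with $N\le Cn/k$ vertices and degrees at most $3^p$. The marked contents $\zeta_Q$ of the blocks are independent, and $F$ is a sum of terms each depending on one block and those adjacent to it.

The weights $\pi_t(\pm1\mid y)$ sum to one even when $t$ is complex. They then define a complex product measure over the blocks, with integral $E_t$. Let $Z(t)=E_te^{\mathrm iF}$, which is analytic in $t$.

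By (9), $|Ze^{-\mathrm i\mu}-1|\le10\eta$ along the family. Hence $\log Z=\mathrm i\mu+\mathrm{Log}(Ze^{-\mathrm i\mu})$ is a smooth branch of the logarithm, periodic in $\theta$, and

$$|\log Z-\mathrm i\mu|\le1.\tag{10}$$

We will show that at each $t_0=\theta+\omega u$,

$$|\mathcal P_u\log Z|\le C\rho_j^{-1}.\tag{11}$$

**Small local increments.** Let $\zeta,\zeta'$ be independent configurations drawn under $t_0$. Colour the blocks, using a number of colours depending only on $p$, so that distinct blocks of the same colour have graph distance greater than four. Let $\zeta^{(a)}$ take the blocks of colours $1,\dots,a$ from $\zeta$ and the rest from $\zeta'$.

For $Q$ of colour $a$, let $V_Q$ be the change in $F(\zeta^{(a-1)})$ when $\zeta'_Q$ is replaced by $\zeta_Q$. It depends only on blocks within distance two of $Q$. No term of $F$ involves two blocks of one colour, so

$$\sum_{Q\text{ of colour }a}V_Q=F(\zeta^{(a)})-F(\zeta^{(a-1)}).$$

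The terms on the left are independent and symmetric. Each of them, and also their sum, is a difference of two variables satisfying (9). Consequently each $E\cos V_Q$, and the product of these numbers over a colour, is at least $1-20\eta$. Put $\phi_Q=e^{\mathrm iV_Q}-1$ and $\beta_Q=\|\phi_Q\|_2$. Taking logarithms of the products gives

$$\sum_Q\beta_Q^2=2\sum_Q(1-E\cos V_Q)\le C_p\,\eta,\tag{12}$$

where constants written $C_p$ depend only on $p$.

**Expansion of the logarithm.** Call two blocks *linked* if their distance is at most four. Each block is linked to at most $\nu=\nu(p)$ blocks, including itself. A *polymer* is a non-empty set of blocks connected by links, and two polymers are linked if they contain linked blocks. Since $\sum_QV_Q=F(\zeta)-F(\zeta')$,

$$Z(t)\overline{Z(t_0)}=(E_t\otimes E_{t_0})\prod_Q(1+\phi_Q)=\sum_{\{\Gamma_1,\dots,\Gamma_l\}}\prod_iz_t(\Gamma_i).\tag{13}$$

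The sum is over families of mutually unlinked polymers, and $z_t(\Gamma)=(E_t\otimes E_{t_0})\prod_{Q\in\Gamma}\phi_Q$.

We use the theorem of Kotecký and Preiss (1986), in the form given by Ueltschi (2004, Theorem 1).

> Suppose that complex weights $z$ satisfy $\sum_{\Gamma'\text{ linked to }\Gamma}|z(\Gamma')|e^{|\Gamma'|}\le|\Gamma|$ for every polymer $\Gamma$. Then the sum in (13) equals $\exp\sum_{\mathcal C}\varphi(\mathcal C)\prod_{\Gamma\in\mathcal C}z(\Gamma)$. Here $\mathcal C$ ranges over finite sequences of polymers whose union is connected by links, and the coefficients $\varphi$ do not depend on $z$. Moreover, $\sum_{\mathcal C}|\varphi(\mathcal C)|\prod_{\Gamma\in\mathcal C}|z(\Gamma)|\le\sum_\Gamma|z(\Gamma)|e^{|\Gamma|}$.

A block contains $O(k)$ points on average. For $\|t-t_0\|_\infty\le1$, the density of $E_t$ with respect to $E_{t_0}$ on one block therefore has second absolute moment at most $\exp(Ck\|t-t_0\|_\infty^2)$. This is at most $2$ on the complex ball $\mathcal B=\{\|t-t_0\|_\infty\le c_1k^{-1/2}\}$, for a small $c_1$. So for $t\in\mathcal B$,

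$$|z_t(\Gamma)|\le z^*(\Gamma):=2^{\nu|\Gamma|}\Big\|\prod_{Q\in\Gamma}\phi_Q\Big\|_2 .$$

Given $Q\in\Gamma$, a greedy selection finds $\lceil|\Gamma|/\nu\rceil$ mutually unlinked blocks of $\Gamma$ including $Q$. Their factors are independent, and every other factor is bounded by $2$. By (12),

$$z^*(\Gamma)\le2^{(\nu+1)|\Gamma|}\,\beta_Q\,(C_p\eta)^{(\lceil|\Gamma|/\nu\rceil-1)/2}.$$

At most $\nu^{2l}$ polymers of size $l$ contain $Q$. We can therefore fix $\eta$, depending only on $p$, so small that

$$\sum_{\Gamma\ni Q}z^*(\Gamma)e^{2|\Gamma|}\le C_p\beta_Q\le1/\nu .$$

The quoted theorem now applies both to $z_t$ and to the weights $z^*(\Gamma)e^{|\Gamma|}$. It gives $\log Z(t)=\text{constant}+\sum_{\mathcal C}\mathcal E_{\mathcal C}(t)$ on $\mathcal B$, where $\mathcal E_{\mathcal C}=\varphi(\mathcal C)\prod_{\Gamma\in\mathcal C} z_t(\Gamma)$. With $|\mathcal C|=\sum_{\Gamma\in\mathcal C}|\Gamma|$, it also gives

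$$\sum_{\mathcal C}e^{|\mathcal C|}\sup_{\mathcal B}|\mathcal E_{\mathcal C}|\le C\sum_Q\beta_Q\le C\sqrt N.\tag{14}$$

The series is a uniformly convergent sum of analytic functions, so it may be differentiated term by term.

Each $\mathcal E_{\mathcal C}$ depends only on the values of $t$ on a set where $u$ varies by at most $C|\mathcal C|h$. By (4), when applying $\mathcal P_u$ to this term we may subtract from $u$ one of its values on that set. Cauchy's inequality in $j$ complex variables then gives

$$|\mathcal P_u\mathcal E_{\mathcal C}(t_0)|\le C\big(|\mathcal C|\,h\sqrt k\big)^j\sup_{\mathcal B}|\mathcal E_{\mathcal C}| .$$

Together with (14) this proves (11), since $\sqrt N(h\sqrt k)^j\le C\rho_j^{-1}$.

**Conclusion of (b).** Let $M(\omega)=\Psi(f_0)+(\gamma/\eta)\,\mathrm{Im}\langle\log Z\rangle$. By (10), $|M-\bar\Psi|\le\gamma/\eta$. By (5) and (11), $|M^{(j)}|\le C\gamma/\rho_j$. Lemma 1 gives $\gamma\ge c\min(1,\rho_j)$, as required. ∎

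## 4 Attaining the Bound

To avoid boundary effects we now work on the torus. Let $\psi$ be a polynomial of degree $m\ge2$, and put $\ell=\lceil p/2\rceil+2$ and $k_0=m(\ell+8)$. For $L>0$, let $\mathcal F_L$ contain the densities with $\|\log f\|_{C^{\ell+1}}\le L$.

### 4.1 The Estimator

We apply the classical tools of higher order kernels and U-statistics inside each neighbourhood. Let $K$ be smooth, radial and supported in the open unit ball, with $\int K=v_0$ and vanishing moments of orders $1,\dots,\ell-1$.

For an observation $x$, let $R$ be the distance to its $k$-th neighbour. If $R>1/4$, set $\Phi=0$. Otherwise define, for $l<k$,

$$Z_l=\frac{x^{(l)}-x}{R},\qquad \Xi_l=\big(-R^{-1}\nabla K(Z_l),\ K(Z_l)\big)\in\mathbb R^p\times\mathbb R,$$

and consider the polynomial

$$\Pi(a,b)=\psi\Big(a\sum_{q=0}^{\ell-1}(1-b)^q\Big),\qquad (a,b)\in\mathbb R^p\times\mathbb R.$$

Let $\Phi$ be the U-statistic for $\Pi(E\,\Xi_1)$. That is, in each monomial of $\Pi$ evaluate the factors at distinct $\Xi_l$, and average over all such choices. Denote the resulting statistic (1) by $\hat T_k$.

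**Theorem 2.** *For $k_0\le k\le n^{4/(p+4)}$,*

$$\sup_{f\in\mathcal F_L}e(\hat T_k,f)\le C\big(n^{-1/2}+\rho_2+\rho_m\big).$$

*Consequently, for all $k_0\le k<n$, with the infimum taken over $k$-neighbour statistics,*

$$c\,\mathcal R_{n,k}\le\inf_T\sup_{f\in\mathcal F_L}e(T,f)\le C\,\mathcal R_{n,k}.$$

The first assertion is proved at the end of the paper. For the second, the lower bound is Theorem 1(a) with $f_0=1$. For the upper bound, use only $\lfloor n^{4/(p+4)}\rfloor$ neighbours when $k$ is larger than this, and use $T=0$ when $\mathcal R_{n,k}=1$ or $n$ is bounded.

For the DIM, the variance bound derived by Hofmeyr (2026) has order $k^3\rho_2^2$. Theorem 2 removes the factor $k^3$, and Theorem 1 shows that no further gain in order is possible.

### 4.2 Which Functionals Can Be Estimated

Say that $\Psi$ is *estimable with $k(n)$ neighbours* if some sequence of $k(n)$-neighbour statistics satisfies $e(T_n,f)\to0$ for every smooth positive density on the torus. No uniformity in $f$ is required.

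**Corollary.** *Let $\psi$ be smooth and not affine.*

1. *If $\psi$ is a polynomial of degree $m$ and $k(n)\ge k_0$, then $\Psi$ is estimable if and only if $k(n)/n^{(2m-p)/(2m+(m-1)p)}\to\infty$.*
2. *If $\psi$ is not a polynomial, then estimability requires $k(n)\ge n^{2/(p+2)-o(1)}$.*

*In particular, $\Psi$ is estimable with boundedly many neighbours if and only if $\psi$ is a polynomial of degree less than $p/2$.*

*Proof.* The condition in 1 says that $\rho_m\to0$. This implies $\rho_2\to0$: we have $\rho_2\le\rho_m$ for $k\le n^{2/(p+2)}$, and $\rho_2\le n^{-p/(2p+4)}$ for larger $k$. Sufficiency follows from Theorem 2, whose estimator does not depend on $L$.

For necessity, let $m\ge2$ be such that the $m$-th derivative of $\psi$ is not identically zero. The smooth positive densities satisfying C2 form a non-empty open subset of the complete metric space of $C^\infty$ functions with integral one. By Fatou's lemma, the sets $\{f:e(T_n,f)\le1\text{ for all }n\ge N\}$ are relatively closed, and by assumption they cover this subset.

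By Baire's theorem, one of these sets has an interior point $f_0$. For small $\tau$ it contains the whole family (3). Dominated convergence and Theorem 1(a) then force $\rho_m\to0$, whether or not $k(n)\ge k_0$. If $\psi$ is not a polynomial this holds for every $m$, and letting $m\to\infty$ gives 2. ∎

## 5 Discussion and Conclusions

We have determined how the attainable accuracy of a nearest neighbour estimator of the DIM depends on the number of neighbours. With $k\asymp\log n$, no statistic of the form (1) is consistent uniformly over the family (3) when $p\le3$, even in probability. For $p\ge4$ the best rate with this choice is $n^{2/p-1/2}(\log n)^{-1/2-2/p}$, although $n^{-1/2}$ is attainable with larger neighbourhoods. Higher moments of the score are harder still. With bounded $k$, fourth moments can be estimated only from dimension nine onwards.

Theorem 1(b) also limits the eigenvalue thresholding used by Hofmeyr (2026). Suppose $f_0$ has covariance $\Sigma$ with $I(f_0)\succ\Sigma^{-1}$, and take $\tau$ small. If the threshold is active in a unit direction $a$, the adjusted matrix $I^*$ satisfies $a'I^*a\le(a'\hat\Sigma a)^{-1}\le a'\hat\Sigma^{-1}a$. Its error is then bounded away from zero, outside an event of vanishing probability. If no threshold is active, its entries agree with statistics of the form (1). So (b) holds for the norm of the error of $I^*$, with $\eta/2$ in place of $\eta$.

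Our bounds concern the matrix itself, computed with a fixed metric. They do not cover summands which use a global pilot estimate, and we have not proved a corresponding bound for the eigenvectors alone. Some restriction on post-processing is unavoidable, since the digits of a single sum can encode an arbitrarily fine histogram of the sample.

## Some Additional Proofs and Derivations

### Proof of Lemma 2

First suppose that every $U_Q$ has probability at most $1/2$. Given $X_1,\dots,X_{i-1}$, the $i$-th Doob martingale difference of $Y_Q$ is a function of $X_i$ which is constant outside $U_Q$. It can therefore be written as $g_Q(X_i)-Eg_Q(X_i)$, with $g_Q=0$ outside $U_Q$.

The Cauchy–Schwarz inequality gives $(Eg_Q)^2\le Eg_Q^2/2$, and hence

$$\mathrm{Var}\Big(\sum_Qg_Q\Big)\le D\sum_QEg_Q^2\le2D\sum_Q\mathrm{Var}(g_Q).$$

Taking expectations and summing over $i$ proves the claim with constant $2D$.

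In general, at most $2D$ of the sets have probability above $1/2$. The Cauchy–Schwarz inequality gives the same bound for their part of the sum. Combining the two parts costs a factor of two. ∎

### Proof of Theorem 2

All bounds are uniform over $\mathcal F_L$. Put $\bar\sigma=\sigma^2+\sigma^m$. The assumption on $k$ says that $kh^4\le1$, so

$$h^2\le k^{-1/2}\le\sigma^2,\qquad h^\ell\le n^{-1/2}.$$

Condition on $X_1=x$. The probability content of $B_R(x)$ is $\mathrm{Beta}(k,n-k)$ and is comparable to $R^p$. Since $k>8m$, we obtain $\|R\|_q\le C_qh$ for every $q$, and $\|1/R\|_{8m}\le C/h$. Chernoff's inequality gives $P(R>\lambda h)\le e^{-ck\lambda^p}$ for $\lambda\ge A$, where $A$ is a large constant.

**Bias.** Given $R\le1/4$, the unordered $Z_l$ are i.i.d. on the unit ball with density $f(x+Rz)/(v_0\bar f)$. Here $\bar f=f(x)(1+O(R^2))$ is the average of $f$ over $B_R(x)$. Integration by parts and Taylor's theorem show that the mean $(a,b)$ of the $\Xi_l$ satisfies

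$$a=\nabla f(x)/\bar f+O(R^\ell),\qquad b=f(x)/\bar f+O(R^\ell).$$

Thus $b=1+O(R^2)$ and $a=b\,s(x)+O(R^\ell)$. Since $b\sum_{q<\ell}(1-b)^q=1-(1-b)^\ell$, we obtain

$$E[\Phi\mid x,R]=\psi(s(x))+O(R^\ell).$$

This holds trivially when $R>1/4$. The bias is therefore $O(h^\ell)=O(n^{-1/2})$.

**Expansion of a summand.** By multilinearity, $\Phi=\sum_{j\ge0}\nabla^j\Pi(a,b)[U_j]/j!$, where $U_j$ averages the tensor product of $j$ distinct centred $\Xi_l$. The derivatives of $\Pi$ at $(a,b)$ are bounded, and those of order greater than $m$ in $a$ vanish.

In the fourth moment of an entry of $U_j$, only terms in which every index occurs at least twice contribute. The $j$-th term of the expansion therefore has conditional $L^4$ norm at most $CR^{-\min(j,m)}k^{-j/2}$. After integrating over $R$, the terms with $j\ge2$ have norm $O(\bar\sigma)$. So does the linear term in $b$, whose norm is $O(k^{-1/2})$.

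For the linear term in $a$, let $g=\nabla\psi\circ s$ and

$$S(r)=-\frac1{(k-1)r}\sum_{l=2}^n\nabla K\Big(\frac{X_l-x}r\Big)\quad(r\le1/4),\qquad S(r)=0\quad(r>1/4).$$

We have $\nabla_a\Pi(a,b)=g(x)+O(R^2)$ and $a=s(x)+O(R^2)$. The conditional $L^8$ norm of $S(R)-a$ is $O(R^{-1}k^{-1/2})$. Hence

$$\big\|\Phi-\psi(s(x))-g(x)'(S(R)-s(x))\big\|_4\le C\bar\sigma,\qquad \|S(R)-s(x)\|_8\le C\sigma.\tag{15}$$

If $\sigma\ge1$ then $\sigma\le\bar\sigma$, and (15) gives $\Phi=\psi(s(x))+\xi_1$ with $\|\xi_1\|_4\le C\bar\sigma$.

**The linear term when $\sigma<1$.** We may assume that $n$ is large. We replace $R$ by $r_x=h(v_0f(x))^{-1/p}$.

For $r\in[r_x/2,2r_x]$, oddness of $\nabla K$ gives $ES(r)=O(1)$, and Rosenthal's inequality gives $\|S(r)-ES(r)\|_8\le C\sigma$. The same bounds hold for $r\,\partial_rS$ and $r^2\partial_r^2S$, which have the same form with other smooth odd kernels. Integrating $\partial_r^2S$ shows that the supremum of $|h\,\partial_rS|$ over this interval is bounded in $L^8$.

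On the event $R\in[r_x/2,2r_x]$, the ratio $(R/r_x)^p$ equals $n/k$ times the Beta variable above, multiplied by $1+O(h^2)$. On this event, therefore, $R/r_x-1$ has $L^8$ norm $O(k^{-1/2})$. The complementary event has probability $O(e^{-ck})$, and both $S(R)$ and $S(r_x)$ are bounded in $L^8$. Hölder's inequality gives $\|S(R)-S(r_x)\|_4\le Ck^{-1/2}$, and so

$$\Phi=\psi(s(x))-g(x)'s(x)+g(x)'S(r_x)+\xi_1,\qquad\|\xi_1\|_4\le C\bar\sigma .$$

The sample average of the third term is a U-statistic of order two, with kernel

$$\Theta(x,y)=-\frac{n-1}{(k-1)r_x}\,g(x)'\nabla K\Big(\frac{y-x}{r_x}\Big).$$

We have already seen that $E\Theta(x,X)=O(1)$. In $E\Theta(X,y)$, replace $g(x)$, $r_x$ and $f(x)$ by their values at $y$. This changes the integrand by $O(h^{-p})$ on a set of volume $O(h^p)$, and the resulting integral vanishes by oddness. Hence $E\Theta(X,y)=O(1)$ too.

Finally, $E\Theta^2\le Ch^{-p-2}$. By Hoeffding's decomposition the variance of this U-statistic is at most $C(n^{-1}+n^{-2}h^{-p-2})=C(1+\sigma^2)/n\le 2C/n$.

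**The remainder.** In both cases the bounded functions of $X_i$ alone contribute variance $O(1/n)$. It remains to treat $n^{-1}\sum_i\xi_i$, where $\xi_i$ is the remainder at $X_i$. For $A$ large, $\xi_i$ depends only on the observations within distance $\max(R_i,Ah)$ of $X_i$.

Let $E_{i,0}=\{R_i\le Ah\}$, and let $E_{i,q}=\{2^{q-1}Ah<R_i\le2^qAh\}$ for $q\ge1$. Partition the torus into equal cubes $Q$ with side in $[h/2,h]$, and put

$$Y_{Q,q}=\frac1n\sum_{i:X_i\in Q}\xi_i\mathbf 1_{E_{i,q}}.$$

This variable depends only on observations within distance $2^qAh$ of $Q$, so Lemma 2 applies with $D\le C2^{qp}$. Let $N_1$ count the observations in the cube containing $X_1$, so that $\|N_1\|_4\le Ck$. The Cauchy–Schwarz and Hölder inequalities give

$$\sum_QEY_{Q,q}^2\le\frac1nE\big[N_1\xi_1^2\mathbf 1_{E_{1,q}}\big]\le C\,\frac kn\,\bar\sigma^2P(E_{1,q})^{1/4}.$$

Summing standard deviations over $q$ and using the tail bound for $R$, we conclude that

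$$\mathrm{sd}\Big(\frac1n\sum_i\xi_i\Big)\le C\sqrt{k/n}\;\bar\sigma=C(\rho_2+\rho_m).\qquad∎$$
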